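\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\W{\mathcal W}
\def\H{\mathcal H}
\def\eps{\varepsilon}
\newtheorem{thm}{\hspace{\parindent}Theorem}[section]
\newtheorem{lem}[thm]{\hspace{\parindent}Lemma}
\newtheorem{rem}[thm]{\hspace{\parindent}Remark}
\numberwithin{equation}{section}

\begin{document}

\title{How Small Is an Infinitesimal Step of Boosting?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The SuperBoost algorithm of Lykov, Muzychka and Vaninsky is the AdaBoost flow with the greedy control. It is the limit, as $\eps\to0$, of AdaBoost with a fixed step $\eps$. We determine how small the step must be for the measures of the two algorithms to be close. For $m$ training points and binary weak classifiers the worst case answer is $\exp(-m^{\Theta(m)})$.

The lower bound is an example with $O(m)$ classifiers and the uniform initial measure. In it the discrete algorithm stays near a false limit over a doubly exponential range of steps.

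We also embed exponentially many iterations of a tent map into the flow itself. Hence this gradient flow can be doubly exponentially sensitive to the initial measure.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction.}
Boosting is commonly run with small steps, and it is often analyzed by letting the step go to zero, \cite{RZH,HTTW}. For the squared loss this passage is harmless. The residual performs Euclidean subgradient descent, \cite{FGM}, so the limiting flow does not expand distances, and a step $\eps$ causes an error $O(\sqrt{\eps t})$ at time $t$.

For AdaBoost a continuous time theory was developed by Lykov, Muzychka and Vaninsky, \cite{LMV}. They showed that with a fixed weak classifier the measure on the training set obeys the integrable Toda equations. These form a gradient flow in the Kullback--Leibler metric. Their SuperBoost algorithm starts from the uniform measure and applies the best classifier during each infinitesimal interval $dt$. They do not estimate how small $dt$ has to be.

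We answer this question for $m$ training points and classifiers with values $\pm1$. Distances between measures are taken in the $\ell_1$ norm.

(i) A step $\exp(-m^{Cm})$ gives any fixed accuracy, and an error of this size in the initial measure is harmless (Theorem \ref{upper}).

(ii) A step $\exp(-m^{cm})$ can be too large. In our example all steps $1/n$ with $m^{Cm}\le n\le\exp(m^{cm})$ produce almost the same measure, and it lies at a constant distance from the true limit (Theorem \ref{false}).

(iii) A change of size $\exp(-2^{cm})$ in the uniform initial measure can move the final measure of SuperBoost by a constant (Theorem \ref{chaos}). The cause is chaotic motion which lasts for an exponentially long time.

Both examples use only $O(m)$ classifiers. Statements (i) and (ii) match. For sensitivity we leave a gap between $2^{cm}$ and $m^{Cm}$ in the exponent.

The closest earlier work is by Vansover-Hager, Schliserman, Schlisselberg and Koren, \cite{VSSK}, on the stability of mirror descent for smooth convex objectives. AdaBoost is entropic mirror descent for a piecewise linear objective, \cite{FGM}. For the entropy, \cite{VSSK} gives an upper bound exponential in time. Their lower bound, applied at the uniform measure, amplifies a perturbation by a factor of at most $m$. They obtain larger amplification for a specially built regularizer by means of a clock coordinate, a device which we use too. Mukherjee, Rudin and Schapire, \cite{MRS}, used ill-conditioned data to prove singly exponential lower bounds on the number of rounds of AdaBoost. Cycling and its failure for AdaBoost with its usual large steps are studied in \cite{RDS,Wa}. We know of no earlier doubly exponential lower bound for the step or for the sensitivity.

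The idea behind (ii) is simple. The flow reacts to a point however light it is. The discrete algorithm can be made to lose sight of a point once its weight falls below a power of $\eps$. Let a slow clock keep a point under pressure for a time $K$. The flow takes its weight down to about $e^{-K}$, while the discrete algorithm stops near $\eps$. When the pressure is reversed, the point returns at once in one case and after a time of order $K$ in the other. The matrices of Alon and V\~u, \cite{AV}, give a clock with $K=m^{cm}$. For (iii) we need a clock which ticks exponentially often. It is a sawtooth made of iterated absolute values, as in \cite{Te}, and it is held in place by geometrically graded forces, as in the cube of Klee and Minty, \cite{KM}.

Section 2 defines the flow and proves the upper bound. Section 3 contains the two constructions.

\section{The greedy flow and its discretization.}
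\subsection{SuperBoost and $\eps$-AdaBoost.}
Fix a training set $\{(x_i,y_i)\}_{i=1}^m$ and a finite class $\H_0$ of weak classifiers with values in $[-1,1]$. The class is {\it binary} if the values are $\pm1$. We identify $h\in\H_0$ with the linear form
$$V_h(u)=\sum_i y_ih(x_i)u(i),$$
and call $V=\max_hV_h$ the potential. The subdifferential $\partial V(u)$ is the convex hull of the coefficient vectors of the forms which are maximal at $u$. The {\it greedy flow} is
\begin{equation}\label{flow}
\dot u_t(i)=-v_t(i)\,u_t(i),\qquad v_t\in\partial V(u_t)\quad\text{for almost all }t .
\end{equation}
Thus tied classifiers may share the time. Put $Z_t=\sum_iu_t(i)$. The measure $w_t=u_t/Z_t$ lies in the simplex $\W$ and solves the AdaBoost flow equation of \cite{LMV}, with $\sigma_t=V(w_t)$. SuperBoost is the trajectory with uniform $w_0$.

The algorithm {\it $\eps$-AdaBoost} chooses one maximal form at each of the times $0,\eps,2\eps,\dots$, and keeps its coefficient vector as $v_t$ until the next one. Ties are broken arbitrarily. This is the SuperBoost update of \cite{LMV} with $dt=\eps$. We write $u^\eps_t$ and $w^\eps_t$ for its weights and measures.

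\subsection{A relative entropy estimate.}
For $u\ge0$ and $\tilde u>0$ put
$$D(u,\tilde u)=\sum_iD_i,\qquad D_i=u(i)\log\frac{u(i)}{\tilde u(i)}-u(i)+\tilde u(i)\ge0 .$$
Minimization in $\tilde u(i)$ shows that
\begin{equation}\label{mass}
\tilde u(i)\le2D_i+2u(i).
\end{equation}
The next lemma is an instance of the classical relative entropy method. Its useful feature is that only the velocity of the first trajectory enters.

\begin{lem}\label{rel}
Let $u_t\ge0$ solve \eqref{flow}, and let $r_t=\max_i(-v_t(i))_+$. Let $\tilde u_t>0$ be a run of $\eps$-AdaBoost with $\eps\le1$, or a solution of \eqref{flow}, in which case we put $\eps=0$. Then
$$\frac{d}{dt}D(u_t,\tilde u_t)\le(r_t+8\eps)\,D(u_t,\tilde u_t)+8\eps Z_t .$$
\end{lem}

{\it Proof.} Differentiation gives
$$\dot D=-\sum_iv_t(i)D_i+\langle\tilde v_t-v_t,u_t\rangle+\langle v_t-\tilde v_t,\tilde u_t\rangle .$$
The first term is at most $r_tD$ and the second is nonpositive. Since the last choice of a form, $\tilde u$ has moved by at most $2\eps\tilde Z_t$ in $\ell_1$. Therefore
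\begin{equation}\label{almost}
V(\tilde u_t)-\langle\tilde v_t,\tilde u_t\rangle\le4\eps\tilde Z_t .
\end{equation}
This bounds the third term, and \eqref{mass} finishes the proof. \qed

Solutions of \eqref{flow} exist because $\partial V$ is upper semicontinuous with convex compact values, \cite{AC}. By the lemma, the solution with given $u_0>0$ is unique, and $\eps$-AdaBoost converges to it on bounded time intervals.

\subsection{The upper bound.}

\begin{thm}\label{upper}
There is an absolute constant $C$ with the following property. Let the class be binary, $m\ge2$, $0<\eta<1$ and $\delta=\exp(-m^{Cm}/\eta^2)$. Let $w_t$ be the greedy flow with $\min_iw_0(i)\ge1/(10m)$. Let $\tilde w_t$ be a run of $\eps$-AdaBoost with $\eps\le\delta$, or the greedy flow ($\eps=0$), with $\|\tilde w_0-w_0\|_1\le\delta$. Then
$$\|\tilde w_t-w_t\|_1\le\eta\qquad\text{for all }t\le\eps^{-1/2}.$$
\end{thm}

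{\it Proof.} Let $\rho=\min_{\W}V$. For any minimizer $w^*$, inequality \eqref{almost} gives
\begin{equation}\label{fejer}
\frac d{dt}KL(w^*\|\tilde w_t)=\langle\tilde v_t,w^*-\tilde w_t\rangle\le\rho-V(\tilde w_t)+4\eps .
\end{equation}
The same holds for $w_t$ with $\eps=0$, so $\int_0^\infty(V(w_t)-\rho)\,dt\le\log(10m)$. Put $\Delta=(m+1)!$ and $T=100\Delta^2\log(10m)/\eta^2$. At some time $t_0\le T$ we have $V(w_{t_0})-\rho\le\eta^2/(100\Delta^2)$.

Consider the polyhedron $\{(w,s):w\in\W,\ s\ge V(w)\}$. By Cramer's rule the height $s$ of a vertex is a fraction with denominator at most $\Delta$. Hence it is either $\rho$ or at least $\rho+\Delta^{-2}$. Write $(w_{t_0},V(w_{t_0}))$ as a convex combination of vertices plus a nonnegative multiple of $(0,1)$. The vertices above the height $\rho$ have total weight at most $\eta^2/100$. So $w_{t_0}\ge(1-\eta^2/100)w^*$ coordinatewise for some minimizer $w^*$, and $KL(w^*\|w_{t_0})\le\eta^2/50$.

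Take $u_0=w_0$ and $\tilde u_0=\tilde w_0$. For $t\le T$, Lemma \ref{rel} gives $D(u_t,\tilde u_t)\le e^{O(T)}\delta$, while $u_t(i)\ge e^{-T}/(10m)$. If $C$ is large, it follows that $|\log(\tilde w_t(i)/w_t(i))|\le\eta^2/100$ for all $i$ and $t\le T$. This proves the claim up to the time $t_0$. For $t_0\le t\le\eps^{-1/2}$, by \eqref{fejer}, both $KL(w^*\|w_t)$ and $KL(w^*\|\tilde w_t)$ are at most $3\eta^2/100+4\sqrt\eps\le\eta^2/8$. By Pinsker's inequality both measures are within $\eta/2$ of $w^*$. \qed

\section{Lower bounds.}
In this section $k$ is a large integer. The constants $c,C>0$ and those implicit in $O(\cdot)$ do not depend on $k$, and $o(1)$ refers to $k\to\infty$.

\subsection{Registers and relations.}\label{reg}
We first allow real coefficients and unequal initial weights. The initial value $\mu$ of a weight is its {\it mass}, and it will be a multiple of $1/k$.

\begin{lem}\label{binary}
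Suppose that there are $O(k)$ forms, that the total mass is $O(1)$, and that all coefficients are multiples of $1/M_0$ in $[-1,1]$, where $M_0$ is a fixed integer. Then every solution of \eqref{flow} lifts to a solution for $O(k)$ binary classifiers on $O(k)$ points. The initial weights lift to the uniform weights $\omega=1/(2M_0k)$.
\end{lem}

{\it Proof.} Split a weight of mass $\mu$ equally among $\mu k$ groups of $2M_0$ points. Represent a coefficient $j/M_0$ by $M_0+j$ entries $+1$ and $M_0-j$ entries $-1$ in each group. Replace each form by the $2M_0$ simultaneous cyclic shifts of these patterns. On lifted weights every shift has the value of the original form, and the average of the shifts has the original coefficients. \qed

A {\it register} of mass $\mu$ is a pair of weights $u_\pm$ of mass $\mu$ which enter all forms only through $q=u_+-u_-$. Along the flow
$$u_\pm=\mu e^{\pm\theta_q},\qquad q=2\mu\sinh\theta_q ,$$
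and $-\dot\theta_q$ is the coefficient of $q$ in $v_t$. The last statement also holds for a single weight $q$, with $\theta_q=\log q$.

Some registers will be {\it auxiliary}, and the other variables are {\it free}. Auxiliary registers are determined by the free variables through an equal number of {\it relations} $R=0$, which hold at $t=0$. Either $R$ is a linear form, or $R=\max(\ell,\ell')-s$, where $s$ is auxiliary and $\ell,\ell'$ are linear forms in earlier variables. Let $\Pi$ be the maximum of $0$, of all $R$, and of $-R$ for the linear relations.

Consider a potential $W+P\Pi$. A curve on which the relations hold solves \eqref{flow} if
\begin{equation}\label{lagr}
\dot\theta_q+f_q+\sum_R\nu_R\frac{\partial R}{\partial q}=0\qquad\text{for every variable }q,
\end{equation}
where $f\in\partial W$, $\sum|\nu_R|\le P$, and $\nu_R\ge0$ for the nonlinear relations. The equations for the auxiliary registers determine the multipliers:
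\begin{equation}\label{mult}
\nu_R=-\sum_s(\dot\theta_s+f_s)\frac{\partial s}{\partial R}.
\end{equation}
Here $\partial s/\partial R$ is the rate of change of the auxiliary register $s$ when the right side of the relation $R=0$ is varied. The equations for the free variables then become
\begin{equation}\label{red}
\dot\theta_q+f_q+\sum_s(\dot\theta_s+f_s)\frac{\partial s}{\partial q}=0 .
\end{equation}
By uniqueness, to find the flow it suffices to solve \eqref{red} and to check the conditions on the multipliers.

Free registers have mass 1. The {\it chain} of a free register $q=q_0$ consists of $O(k)$ auxiliary registers $q_l=q_{l-1}/2$ with masses $\lceil k(2/3)^l\rceil/k$. Its total mass is $O(1)$, and
\begin{equation}\label{chain}
|d\theta_{q_l}/dq|\le\tfrac12(3/4)^l .
\end{equation}
In \eqref{red} the register and its chain contribute the time derivative of the odd function $\Theta(q)=\sum_{l\ge0}2^{-l}\theta_{q_l}$. It satisfies
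\begin{equation}\label{theta}
(4+q^2)^{-1/2}\le\Theta'(q)\le4/5 .
\end{equation}
All other auxiliary registers have mass $1/k$, so $|\dot\theta_s|\le k|\dot s|$ for them.

\subsection{Division by a large number.}
We use the following consequence of a theorem of Alon and V\~u, \cite{AV}, which builds on work of H\aa stad, \cite{Ha}. For every large $n$ there is an invertible $n\times n$ matrix with entries $\pm1$ whose inverse has an entry of absolute value at least $n^{n/3}$.

\begin{lem}\label{div}
One can attach $O(k)$ auxiliary registers to a free register $b$, by linear relations with coefficients $0,\pm\frac12,\pm1$, so that the last one equals $b/K_0$ with $k^{ck}\le K_0\le k^{Ck}$. If $W$ contains no other auxiliary register, and $f$ is the coefficient of the last one, then
$$\sum|\nu_R|=O(|\dot b|+|f|).$$
Moreover $|d\theta_s/db|\le1$ for all $s$, and $\Theta(b)=\theta_b+\sum_s\theta_s\,\partial s/\partial b$ satisfies \eqref{theta} with $1$ in place of $4/5$.
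\end{lem}

{\it Proof.} Let $A$ be the matrix above. After changing the sign of a row, $(A^{-1})_{ij}\ge n^{n/3}$ for some $i,j$. A {\it block} of size $n$ has registers $s_1,\dots,s_n,s_{\rm out}$ and relations
$$s_i=s_{\rm in},\qquad(As)_l=0\quad(l\ne j),\qquad(As)_j=s_{\rm out}.$$
This system has a unique solution, with $s_{\rm out}=s_{\rm in}/(A^{-1})_{ij}$. By Cramer's rule the entries of its inverse are at most $n!$ in absolute value.

Start with a chain of length $k$. Continue with blocks of sizes $n_0,2n_0,4n_0,\dots$ up to a size in $(k/2,k]$, where $n_0$ is a large constant, and take each size 36 times. Then repeat these blocks in the reverse order, and finish with $k$ halvings. This uses $O(k)$ registers, and the total divisor $K_0$ is as stated. Note that $(n/2)^{6n}\ge(n!)^3$. So for every block of size $n$, the total divisor before it and the total divisor after it are both at least $(n!)^32^{k/2}$. In particular $|\partial s/\partial b|\le2^{-k/2}$ outside the initial chain, which gives the last assertion.

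Now use \eqref{mult}, and count a halving as a block with $n=1$. Let $R$ belong to a block of size $n$. Let $s$ lie outside the initial chain, in the same block or a later one, of size $n'$. Then
$$|\partial s/\partial R|\le n!\,n'!,\qquad|\dot\theta_s|\le\frac{k\,n'!\,|\dot b|}{\max(n!,n'!)^3\,2^{k/2}} .$$
The $O(k^2)$ such pairs contribute $o(|\dot b|)$. The registers of the initial chain contribute $O(|\dot b|)$ by \eqref{chain}. The coefficient $f$ contributes a geometric series over the last $k$ halvings, and at most $2^{-k/2}|f|$ for each other relation. \qed

\subsection{False convergence of $\eps$-AdaBoost.}

\begin{thm}\label{false}
For every large $k$ there are $O(k)$ training points, $O(k)$ binary classifiers, a time $T$ with $k^{ck}\le T\le k^{Ck}$, and a measure $w^\circ$ with the following property. Start from the uniform measure. Then
$$\|w_T-w^\circ\|_1\ge c,\qquad\text{but}\qquad\|w^{1/n}_T-w^\circ\|_1=o(1)$$
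uniformly over all integers $T^4\le n\le\exp\sqrt T$ and all ways of breaking ties.
\end{thm}

{\it Proof.} {\it The class.} Take a free register $b$ with the registers of Lemma \ref{div}. Take also two weights of masses 2 and 1 which enter only through their difference $a=2e^{\theta_a}-e^{-\theta_a}$. Let $\kappa$ be a small rational constant, and put
$$K=K_0/\kappa,\qquad U=\kappa|a-b|+\Pi/2 .$$
Below, $b/K$ stands for $\kappa$ times the last register. Lemma \ref{binary} turns the forms of $U+2b/K$ and of $U+b/K$ into sets $\mathcal A$ and $\mathcal B$ of sign patterns. Add seven more points of weight $\omega$. On six of them use the patterns
$$\pi_1=(+,+,+,+,-,-),\qquad\pi_2=(+,+,-,-,+,-).$$
The class consists of three families,
$$\mathcal A\times\{\pm\pi_2\}\times\{+1\},\qquad\mathcal A\times\{\pm\pi_1\}\times\{-1\},\qquad\mathcal B\times\{\pm\pi_1\}\times\{-1\}.$$
Let $\omega z$ be the weight of the seventh point, and let $\alpha_j$ be the signed time for which $\pi_j$ has been used. The value of $\pi_j$ is $\omega p_j$, where
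$$p_1=2(2e^{-\alpha_1}-e^{\alpha_1})\cosh\alpha_2,\qquad p_2=-2(2e^{-\alpha_1}+e^{\alpha_1})\sinh\alpha_2 .$$
Note that $p_1$ vanishes at $\alpha_1=\alpha_*=\frac12\log2$. On lifted weights the best values in the three families are $U$ plus, respectively,
$$\frac{2b}K+\omega(|p_2|+z),\qquad\frac{2b}K+\omega(|p_1|-z),\qquad\frac bK+\omega(|p_1|-z).$$

{\it The clock.} Let $\chi$ be the share of time given to the third family. By \eqref{red}, the quantity $\Psi=\theta_a+\Theta(b)$ obeys
\begin{equation}\label{psi}
\dot\Psi=-(2-\chi)/K,\qquad\Psi(0)=0 .
\end{equation}
Initially $a=1$ and $b=0$. The term $\kappa|a-b|$ brings them together in time $O(1)$. It then keeps them equal, since this requires only a coefficient $O(1/K)$. From that time on $b=B(\Psi)$, where $B(-\alpha_*)=0$ and $c\le B'\le C$ on the bounded range which we use. We always have $|\dot b|=O(\kappa)$. So by Lemma \ref{div}, $\sum|\nu_R|\le1/2$ if $\kappa$ is small.

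{\it The descent.} With $\chi=0$ we have $b>0$ for $0<t<t_1=K\alpha_*/2$, so the third family is indeed unused in this interval. The first two families are tied if $\alpha_2=0$ and $p_1=2z$. Give the share $\dot\alpha_1$ to the second family with $+\pi_1$, and divide the rest equally between $\pm\pi_2$. Then the condition for a tie is
$$2e^{-\alpha_1}-e^{\alpha_1}=z=e^{2\alpha_1-t}.$$
It defines $\alpha_1(t)$ with $\alpha_1(0)=0$ and $0<\dot\alpha_1<1/2$, so we have found the flow. Both $z$ and $\alpha_*-\alpha_1$ are $O(e^{-t})$.

On $[0,t_1]$ the weight $z$ decreases and $\alpha_1$ has total variation at most $\alpha_*$. After time $O(1)$ all the other logarithmic velocities are $O(1/K)$. Hence $\int_0^{t_1}r_t\,dt=O(1)$. Put $T=5t_1/4$ and $\eps=1/n$, so that $\eps\le K^{-3}$. Lemma \ref{rel} gives
\begin{equation}\label{close}
D(u_{t_1},u^\eps_{t_1})=O(K^{-2}).
\end{equation}

{\it The discrete algorithm does not descend.} The irrationality exponent of $\log2$ is less than 4, \cite{Ru}. Thus $|\log2-j/n|\ge n^{-4}$ for large $n$ and all integers $j$. In $\eps$-AdaBoost $\alpha_1$ is a multiple of $1/n$ at every choice, and therefore $|p_1|>2n^{-4}$.

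Whenever the first family is chosen with $\alpha_2\ne0$, the greedy sign moves $\alpha_2$ towards zero. So the steps of this family alternate between $\alpha_2:0\to\pm\eps$ and $\alpha_2:\pm\eps\to0$. Before a step of the first kind $p_2=0$. The second family has the same factor $\mathcal A$, so such a step requires $2z\ge|p_1|$. Only the first family decreases $z$. Hence at all times
\begin{equation}\label{floor}
z^\eps\ge n^{-4}e^{-2\eps},\qquad\log(1/z^\eps)\le C\sqrt K .
\end{equation}

{\it Two continuations.} We define two solutions of \eqref{flow} on $[t_1,T]$. In both, $a=b$, the relations hold, $\alpha_1=\alpha_*$ and $\alpha_2=0$. The signs of $\pi_1$ and of $\pi_2$ are used equally.

The solution $u^{\rm I}$ starts with $b=0$, and has $z\equiv0$ and $\chi=1$. Since $b\le0$, the third family is maximal, as required. We have $D(u^{\rm I}_{t_1},u_{t_1})=O(e^{-t_1})$. Lemma \ref{rel} with $r_t\le1$ gives
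$$D(u^{\rm I}_T,u_T)=O(e^{-3t_1/4}).$$

The solution $u^{\rm II}$ starts with $b=-K^{-1/2}$, and has $\omega z=|b|/(2K)$. Then the first and third families are tied and maximal. The tie persists if
$$2\chi-1=\frac{\dot z}z=\frac{\dot b}b=\frac{(2-\chi)B'(\Psi)}{K|b|}.$$
This determines $\chi=\frac12+O(K^{-1/2})$, because $|b|$ increases. On $[t_1,T]$ the weight $z$ grows by a factor $O(\sqrt K)$, so $\exp\int r_t\,dt=O(\sqrt K)$ for $u^{\rm II}$.

We claim that $D(u^{\rm II}_{t_1},u^\eps_{t_1})=O(1/K)$. Every point except the seventh added point has weight of order $\omega$ in $u_{t_1}$. Its weights in $u^{\rm II}_{t_1}$ and $u^\eps_{t_1}$ differ from this by factors $1+O(K^{-1/2})$, by Lemma \ref{div} and \eqref{close}. These points contribute $O(1/K)$. The seventh point contributes at most $K^{-3/2}\log(1/z^\eps)+\omega z^\eps$. This is $O(1/K)$ by \eqref{floor}, \eqref{mass} and \eqref{close}. Now Lemma \ref{rel} gives
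$$D(u^{\rm II}_T,u^\eps_T)=O(K^{-1/2}).$$

Let $w^\circ$ be the normalization of $u^{\rm II}_T$. The total masses are of order one, so $w^\eps_T$ is within $o(1)$ of $w^\circ$, and $w_T$ is within $o(1)$ of the normalization of $u^{\rm I}_T$. By \eqref{psi}, the values of $\Psi$ on the two solutions differ at time $T$ by $\alpha_*/16+o(1)$. So the ratios of the two weights of the register $b$ differ by a factor bounded away from 1. These weights carry a fixed fraction of the mass, and therefore $\|w_T-w^\circ\|_1\ge c$. \qed

Fix a small $\eta>0$. Let $\eps(m)$ be the largest number below which every step $\eps$ gives accuracy $\eta$ for $t\le\eps^{-1/2}$, from the uniform measure, for all binary classes on at most $m$ points. Theorems \ref{upper} and \ref{false} together say that
$$\log\log\frac1{\eps(m)}=\Theta(m\log m).$$

\begin{rem}\rm
In the example $\sigma_t$ becomes slightly negative after $t_1$. To avoid this, take a second copy $\bar a,\bar b$ of the clock, include its relations in $\Pi$, and add $\kappa|\bar a-\bar b|+\bar b/K$ to $U$. The copy runs independently, and $\bar b+b\ge c$ on $[t_1,T]$. So $\sigma_t>0$ up to the time $T$, and the proof is unchanged.
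\end{rem}

\begin{rem}\rm
With confidence rated classifiers $b/K$ is available directly, for any $K$. The same proof then works with twelve points. So in that setting no bound on the step in terms of $m$ exists.
\end{rem}

\subsection{A tent map made of AdaBoost steps.}
We turn to the sensitivity of the flow itself. The {\it AdaBoost step} with a form $L$ does nothing if $L(u)\le0$. Otherwise it runs the flow of the single form $L$ until the leaf $L=0$ is reached, as in \cite{LMV}. Let $M$ be a large integer and $\eta=1/(4M^4)$. On three weights consider
\begin{align*}
L_1&=u_1\cdot0+u_3-\eta u_2,&L_2&=u_1-u_2-7u_3,\\
L_3&=Mu_2-u_1-(2M+3)u_3,&L_4&=u_1-u_3 .
\end{align*}
A {\it round} consists of the four steps in this order. It takes a vector proportional to $(e^\xi,1,e^\xi)$ to one proportional to $(e^{F(\xi)},1,e^{F(\xi)})$.

\begin{lem}\label{tent}
For a suitable constant $M$, the map $F$ sends $[-1,1]$ into itself. For large $N$, every interval $J\subset[-1,1]$ of length $e^{-cN}$ has $F^N(J)\supset[-\frac14,\frac14]$.
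\end{lem}

{\it Proof.} Normalize $u_2=1$ after each step. The first step gives $(e^{\xi_1},1,\eta)$, where
$$\xi_1=\xi-\eta(\xi-\log\eta)/(1+\eta).$$
The second gives $(e^{\xi_1-2\lambda},1,\eta e^{6\lambda})$. Here $\lambda=0$ if $\xi_1\le\log(1+7\eta)$, and otherwise $\xi_1=2\lambda+\log(1+7\eta e^{6\lambda})$. Put $Q=e^{12\lambda-3\xi_1}$. The third step multiplies $u_3/u_2$ by the cube of the factor by which it multiplies $u_1/u_2$. So it gives $(MX,1,X^3Q/(4M))$, where
$$X+(2M+3)X^3Q/(4M^2)=1 .$$
The fourth step replaces $u_1$ and $u_3$ by their geometric mean. Hence
$$F(\xi)=2\log X+\tfrac12\log Q-\log2\ \longrightarrow\ \tfrac32|\xi|-\log2\qquad(M\to\infty),$$
uniformly on $[-1,1]$. The single corner $\xi_*$ of $F$ tends to 0, and on its two sides $F'$ tends uniformly to $\mp3/2$. Fix $M$ so that $F$ maps $[-1,1]$ into itself, $|F'|\ge1.45$, $|\xi_*|<\frac14$, $F(\xi_*)<-\frac14$ and $F^2(\xi_*)>\frac14$.

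The rest is the usual argument for slopes above $\sqrt2$. Unless both $J$ and $F(J)$ contain $\xi_*$, we have $|F^2(J)|\ge\frac12(1.45)^2|J|\ge1.05|J|$. So after $O(1+\log(2/|J|))$ iterations two consecutive images contain $\xi_*$. The second of them contains $I=[F(\xi_*),\xi_*]$. Finally, $F(I)\supset I\cup[-\frac14,\frac14]$. \qed

From now on $L_1,\dots,L_4$ are divided by $2M+3$, which does not change the steps. For $|\xi|\le1$ each step lasts at most a constant time $\Lambda$.

\subsection{Embedding of the tent map into the greedy flow.}
Let $N=2^k$ and $K=C_1N=2^d$, where $C_1$ is a large constant. Put $\gamma=K^{-2}N^{-4}$, and let $\beta$ be a small rational constant. The constants $\beta,c_1,c_2,C_2$ below do not depend on $C_1$.

Take weights $(u_1,u_2,u_3,u_4)$, initially equal to $(1,e^{-\xi},1,1)$ with $|\xi|\le1$. Take also free registers $p,q$ with their chains, which supply $p/K$ and $q/K$. Define
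\begin{align*}
L_0&=u_1+u_2+u_3+u_4,&L_5&=u_1-u_2-p,\\
L_6&=u_4+p/K,&L_7&=q/K-u_4 .
\end{align*}
The form $L_0$ makes the four points light. The forms $L_5,L_6$ record the sign of $F^N(\xi)$ in the depth of $u_4$, and $L_7$ transfers it to the heavy register $q$. They are switched on and off through the potential
$$W_1=\max\big(0,\ L_0-G_0,\ \dots,\ L_7-G_7\big),\qquad G_j=a\,g_j(s),\quad s=b/a .$$
Here $a,b$ are the variables of a new clock, and
\begin{gather*}
g_0=\gamma s+\frac\beta K(s-2)_+,\qquad g_5=g_6=\frac\beta K\operatorname{dist}(s,[3,4]),\qquad g_7=-\frac\beta K(s-5)_+,\\
g_j=\gamma\big(20N\operatorname{dist}(s,\Sigma_j)-1\big)_+,\qquad\Sigma_j=\Big\{1+\frac{i+j/5}N:0\le i<N\Big\},
\end{gather*}
for $1\le j\le4$. The clock is built in the next subsection. It starts from $a=b=0$, and as long as $s\le8$ it satisfies
\begin{equation}\label{clock}
\begin{gathered}
1/K\le\dot b\le9/K,\qquad b\le a\le1\quad\text{for }t\le1,\\
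e^{-65}\le a\le1\quad\text{and}\quad-8/K\le\dot a\le0\quad\text{for }t\ge1 .
\end{gathered}
\end{equation}
So $s$ reaches 8 by the time $8K$. For $t\ge1$ we have $0<\dot s\le1/(c_1K)$, with a constant $c_1\le1/4$.

\begin{lem}\label{prog}
Assume \eqref{clock}. Then $p$ and $q$ stay bounded, and $W_1\le3\beta a/K$ for $5\le s\le8$. For $7\le s\le8$,
$$q\le-c_2\quad\text{if }F^N(\xi)=\tfrac14,\qquad\quad|q|\le6C_2/C_1\quad\text{if }F^N(\xi)=-\tfrac14 .$$
\end{lem}

{\it Proof.} Let $\lambda_j$ be the total time given to $L_j-G_j$ so far. It grows only when this form is maximal, in particular only when $L_j\ge G_j$. We then say that $L_j$ acts. By \eqref{red},
$$\Theta(p)=\lambda_5-\lambda_6/K,\qquad\Theta(q)=-\lambda_7/K .$$

{\it The range $s\le1$.} While $p=q=0$, we have $L_j<L_0$ and $G_j\ge G_0$ for $1\le j\le6$, and $L_7<G_7$. So only $L_0$ acts. All four weights decay like $e^{-t}$ until $L_0$ meets the increasing function $G_0=\gamma b$, and then they stop. This happens at a time of order $\log K$. Afterwards $L_0=o(\gamma)$, and each $u_i\ge N^{-9}$.

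{\it The range $1\le s\le2$.} The forms $L_1,\dots,L_4$ act only when they are nonnegative, so they do not increase the total weight $L_0$. Hence no $L_j$ with $g_j\ge\gamma$ acts. Thus $L_j$, for $1\le j\le4$, acts only within distance $1/(10N)$ of $\Sigma_j$. These windows do not overlap and come in the order $1,2,3,4,1,\dots$. On the middle half of a window $G_j=0$, and this lasts at least $c_1C_1/10$, which exceeds $\Lambda$ for large $C_1$. So each window performs exactly one AdaBoost step. At $s=2$,
$$u_1/u_2=e^{F^N(\xi)},\qquad u_2\ge e^{-C_2N},\qquad C_2=4\Lambda+1 .$$

{\it The range $2\le s\le5$.} Nothing acts until $s=5/2$, and from then on $g_0,\dots,g_4\ge N\gamma$. The forms $L_5,L_6$ multiply $u_1,u_2,u_4$ by $e^{-\lambda_5},e^{\lambda_5},e^{-\lambda_6}$. The first acts only if $p\le u_1-u_2\le\gamma$, and the second only if $p\ge-Ku_4\ge-K\gamma$. So $|p|\le K\gamma$ and $\lambda_5=\lambda_6/K+o(1)=O(1)$. Hence $L_0=O(\gamma)$, and no other form acts.

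Let $F^N(\xi)=\frac14$. If $\max(L_5,L_6)>0$ throughout $3\le s\le4$, then $\lambda_5+\lambda_6\ge c_1K$. Otherwise at some moment $u_1-u_2\le p\le-Ku_4<0$, which gives $\lambda_6/K>\lambda_5>1/8$. In both cases $u_4\le e^{-c_1K/2}$ at $s=5$.

Let $F^N(\xi)=-\frac14$. Then $u_1-u_2\le-\tau$ throughout this range, where $\tau=e^{-C_2N}/5$. While $\lambda_5=0$ we have $p\le-\lambda_6/K$. Once $L_5$ has acted we have $p\le-\tau$, since $p$ can increase only when $p\le-\tau$. So if $\lambda_6\ge1$, then $p\le-\tau$, and $L_6$ acts only when $u_4\ge\tau/K$. Therefore $u_4\ge e^{-2C_2N}$ at $s=5$.

{\it The range $5\le s\le8$.} The form $L_7$ multiplies $u_4$ by $e^{\lambda_7}$. Since $q\le0$, it acts only if $u_4\le\beta(b-5a)/K$, and the right side increases. Thus $u_4\le\gamma+\beta(b-5a)/K$. On the other hand $G_0,G_5,G_6\ge\beta(b-4a)/K$. So only $L_7$ acts, and $W_1\le3\beta a/K$. The register $q$ is bounded because $\lambda_7\le8K$.

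If $F^N(\xi)=-\frac14$, then $u_4\le1$ gives $\lambda_7\le2C_2N$, and $|q|\le6C_2/C_1$ by \eqref{theta}. Let $F^N(\xi)=\frac14$, and take $c_2=\min(c_1/4,\beta e^{-65}/4)$. Suppose that $\lambda_7<c_2K$ at $s=7$. Then on $6\le s\le7$ we have $q\ge-3c_2$ and $u_4\le e^{-c_1K/4}$, so $L_7-G_7>0$. Thus $L_7$ receives the whole of this interval, which lasts at least $c_1K$. This is a contradiction. Hence $\Theta(q)\le-c_2$, and so $q\le-c_2$. \qed

\subsection{A clock with exponentially many ticks.}

\begin{thm}\label{chaos}
For every large $k$ there are $O(k)$ training points, a subset $S$ of them, $O(k)$ binary classifiers and a time $T=\Theta(2^k)$ with the following property. For $|\xi|\le1$ let $w^\xi_t$ be the greedy flow whose initial measure is proportional to $e^{-\xi}$ on $S$ and to $1$ elsewhere. Then $w^\xi_t$ is constant for $t\ge T$. Every interval $J\subset[-1,1]$ of length $e^{-cT}$ contains points $\xi,\xi'$ with
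$$\|w^\xi_T-w^{\xi'}_T\|_1\ge c .$$
\end{thm}

{\it Proof.} {\it The class.} Add a weight $E$ of mass 1 and free registers $a,b$. Give $a,b,p,q$ chains of length $7d$, so that $a_l=2^{-l}a$, and so on. For $1\le j\le4$, $1\le l\le k$ and $2\le i\le5$, introduce the auxiliary registers
\begin{align*}
S_{j,0}&=\big|b_{2d}-\tfrac32a_{2d}-(\tfrac j5-\tfrac12)a_{2d+k}\big|,&
S_{j,l}&=\big|\tfrac18S_{j,l-1}-a_{2d+4l+1}\big|,\\
G_j&=(20S_{j,k}-a_{2d+4k})_+,&U_i&=(b_d-ia_d)_+,\\
Y_0&=\textstyle\sum_jS_{j,0},&Y_l&=\tfrac12Y_{l-1}+\textstyle\sum_jS_{j,l}.
\end{align*}
By induction, $K^28^lS_{j,l}/a$ is the distance from $s$ to the set of points
$$\tfrac32+(\tfrac j5-\tfrac12)/N\pm2^{-2}\pm\dots\pm2^{-l-1}.$$
For $l=k$ this set is $\Sigma_j$, so $G_j=ag_j(s)$. The remaining thresholds are the linear forms
$$G_0=b_{2d+4k}+\beta U_2,\quad G_5=G_6=\beta(3a_d-b_d+U_3+U_4),\quad G_7=-\beta U_5 .$$
The potential is $V=\max(0,W+P\Pi)$, where $P$ is a large integer constant and
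\begin{gather*}
W=(E-a)_++7a_d-b_d+\psi+W_1,\\
\psi=2\beta\sum_{i=2}^5U_i+2\sum_{j=1}^4G_j+100Y_k .
\end{gather*}
It is a maximum of $O(k)$ forms with coefficients in a fixed finite set of rationals. The total mass is bounded by an absolute constant. After a constant change of time Lemma \ref{binary} applies, and $S$ is the set of points which represent $u_2$. We first find the flow of $W+P\Pi$ up to $s=8$.

{\it The motion of the clock.} As functions of $a,b$, the registers $U_i$ have slopes $O(1/K)$. The registers $S_{j,l}$, $Y_l$ and $G_1,\dots,G_4$ have slopes $O(K^{-2})$. Choose $\beta$ so small that all partial derivatives of $\psi,G_0,\dots,G_7$ are at most $1/(100K)$ in absolute value. Then \eqref{red} reads
\begin{gather*}
\Theta'(a)\dot a=\chi-\frac{7+\delta_1}K+O\Big(\frac{k^2}{K^2}\Big)(|\dot a|+|\dot b|),\qquad\dot E=-\chi E,\\
\Theta'(b)\dot b=\frac{1+\delta_2}K+O\Big(\frac{k^2}{K^2}\Big)(|\dot a|+|\dot b|).
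\end{gather*}
Here $|\delta_1|,|\delta_2|\le1/50$, and $\chi\in[0,1]$ is the share of the form $E-a$. It follows that $\dot a,\dot b=O(1)$, so the error terms are $o(1/K)$. By \eqref{theta}, $1/K\le\dot b\le9/K$.

While $a<E$ we have $\chi=1$, $\dot a\ge1$ and $E=e^{-t}$. So $a$ meets $E$ before $t=1$, at a value in $[1/e,1]$. They stay equal, since $a$ decreases when $a>E$. Then $\chi=-\dot a/a$, and the first equation gives $-8/K\le\dot a/a\le0$. This proves \eqref{clock}.

The $(a,b)$ quadrant is cut into finitely many sectors on which all auxiliary registers are linear, and the first sector contains $0\le s\le1$. On each sector \eqref{red} is a differential inclusion with a smooth positive definite matrix at the velocities, so it has a solution, \cite{AC}. Since $s$ increases for $t\ge1$, these solutions can be joined. By Lemma \ref{prog}, $p$ and $q$ are bounded, so their speeds are $O(1)$ as well.

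{\it The multipliers.} Each relation here defines one register $s'$, and has the form $R=\ell_{s'}-s'$ on the current sector. Denote its multiplier by $\nu(s')$. By \eqref{lagr},
$$\nu(s')=\dot\theta_{s'}+f_{s'}+\sum_{s''}\nu(s'')\,\frac{\partial\ell_{s''}}{\partial s'} .$$
For $U_i$ we have $f\in[\beta,3\beta]$, and for $G_1,\dots,G_4$ we have $f\in[1,2]$. These registers enter no later relation, so their multipliers are $f+o(1)>0$.

For $Y_l$ and $S_{j,l}$ we have $\dot\theta=O(k/K^2)=o(2^{-k})$. Hence $\nu(Y_l)=(100+o(1))2^{l-k}$ and $99\le\nu(S_{j,k})\le141$. For $l<k$,
$$\nu(S_{j,l})=\nu(Y_l)\pm\tfrac18\nu(S_{j,l+1})+o(2^{-k}).$$
By downward induction $50\le2^{k-l}\nu(S_{j,l})\le150$. So all these multipliers are positive and their sum is $O(1)$.

Along a chain each multiplier is half of the next one, plus $\dot\theta$, plus the terms which come from $f$ and from the multipliers just found. By \eqref{chain} these added terms have total absolute value $O(1)$. Therefore $\sum|\nu_R|\le P$ for a suitable constant $P$, and we have found the flow of $W+P\Pi$.

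{\it The end of the motion.} We have $W_1\ge0$ and $0\le\psi\le(a+b)/(100K)$. So $W>0$ for $s<7$, and by Lemma \ref{prog}, $W<0$ at $s=8$. The flow of $V$ agrees with the one above until $W$ first vanishes. This happens at some $s\in[7,8]$, before the time $8K$. There the zero form is maximal, and the flow stays at rest.

By Lemma \ref{tent}, $J$ contains points $\xi,\xi'$ with $F^N(\xi)=\frac14$ and $F^N(\xi')=-\frac14$. The total weight $Z_t$ does not increase, since $V\ge0$. It is at least 2, the least possible total weight of the register $q$. The measures of the two halves of this register differ by $|q|/Z_t$. By Lemma \ref{prog}, this is finally at least $c_2/Z_0$ for $\xi$, and at most $3C_2/C_1$ for $\xi'$. It remains to take $C_1$ large. \qed

If $J$ contains 0, then one of the two trajectories ends at distance at least $c/2$ from the end of SuperBoost. This is statement (iii) of the introduction. The theorem also shows that the growth $e^{O(t)}$ permitted by Lemma \ref{rel} is attained, up to the constant in the exponent, at times exponential in $m$.

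\begin{thebibliography}{99}
\bibitem{AV} N. Alon and V. H. V\~u, {\it Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs}, J. Combin. Theory Ser. A 79 (1997), 133--160.
\bibitem{AC} J.-P. Aubin and A. Cellina, {\it Differential Inclusions}, Springer, 1984, Chapter 2.
\bibitem{FGM} R. M. Freund, P. Grigas and R. Mazumder, {\it AdaBoost and forward stagewise regression are first-order convex optimization methods}, arXiv:1307.1192.
\bibitem{Ha} J. H\aa stad, {\it On the size of weights for threshold gates}, SIAM J. Discrete Math. 7 (1994), 484--492.
\bibitem{HTTW} T. Hastie, J. Taylor, R. Tibshirani and G. Walther, {\it Forward stagewise regression and the monotone lasso}, Electron. J. Stat. 1 (2007), 1--29.
\bibitem{KM} V. Klee and G. J. Minty, {\it How good is the simplex algorithm?}, in Inequalities III, Academic Press, 1972, 159--175.
\bibitem{LMV} A. Lykov, S. Muzychka and K. Vaninsky, {\it The AdaBoost flow}, arXiv:1110.6228.
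\bibitem{MRS} I. Mukherjee, C. Rudin and R. E. Schapire, {\it The rate of convergence of AdaBoost}, arXiv:1106.6024.
\bibitem{RZH} S. Rosset, J. Zhu and T. Hastie, {\it Boosting as a regularized path to a maximum margin classifier}, J. Mach. Learn. Res. 5 (2004), 941--973.
\bibitem{RDS} C. Rudin, I. Daubechies and R. E. Schapire, {\it The dynamics of AdaBoost: cyclic behavior and convergence of margins}, J. Mach. Learn. Res. 5 (2004), 1557--1595.
\bibitem{Ru} E. A. Rukhadze, {\it A lower bound for the approximation of $\ln2$ by rational numbers}, Vestnik Moskov. Univ. Ser. I Mat. Mekh. (1987), no. 6, 25--29.
\bibitem{Te} M. Telgarsky, {\it Benefits of depth in neural networks}, COLT 2016.
\bibitem{VSSK} S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren, {\it Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity}, arXiv:2606.11431.
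\bibitem{Wa} E. Y. Wang, {\it Resolving AdaBoost cycling with LLMs: a computer-assisted counterexample}, arXiv:2604.07055.
\end{thebibliography}

\end{document}
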